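\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fD}{\mathfrak D}
\newcommand{\bq}{\mathbf q}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\e}{\epsilon}
\newcommand{\s}{\sigma}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\KL}{KL}
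\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{Path Entropy and Tight Generalization Bounds\\ for Forecasting Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuznetsov and Mohri bounded the generalization error for arbitrary
non-stationary non-mixing processes by a discrepancy plus a term governed by
the expected covering number of a random tree. We replace that covering number
by a multi-scale entropy measured along the realized path. The new bound has
the optimal sub-Gaussian exponent and implies theirs up to absolute constants.
It can be of order $T^{-1/2}$ when theirs is of order at least $1/\log T$.
We also prove a converse, for the standard losses and inputs that are known one
step ahead. For every hypothesis set, every weight vector and every law of the
inputs, the bound matches the largest uniform deviation compatible with that
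law, up to one logarithmic factor. This gives a necessary and sufficient
entropy condition for uniform convergence under a given input process.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecaster is trained on one trajectory and evaluated on the continuation of
that trajectory. Guarantees for this task were first obtained by comparing the
data with an independent sample, which is possible for stationary mixing
processes \citep{Yu1994,Meir2000,MR2009}. Stationarity was later dropped
\citep{KM2017}, and fast rates are now available for weighted risk
minimization under mixing \citep{BN2026}. Mixing, however, already fails for
some autoregressions of order one \citep{Andrews1984}.

\citet{KM2018,KM2020} removed both assumptions. Their main theorem measures
non-stationarity by a discrepancy, and complexity by the expected sequential
covering number of a binary tree sampled from the process. It builds on the
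sequential complexities of \citet{RST2011,RST2015}, who proved chaining bounds
on trees and characterized the classes for which uniform convergence holds
under \emph{all} processes. \citet{BDR2021} sharpened these bounds with
majorizing measures and with the fractional covers of \citet{Alon2021}.

Several works go beyond the worst case. \citet{vdG1995} gave martingale
inequalities based on bracketing. \citet{BSR2026} characterized the families of
conditional distributions under which all VC classes can be learned on-line.
Closest to our approach, \citet{Wu2022} introduced sequential covers that need
to be valid only on most input sequences. They used single-scale covers in the
supremum norm to bound regret from above, and obtained lower bounds from
fixed-design problems.

For independent data, \citet{VC1981} found an entropy that decides, for each
fixed distribution, whether uniform convergence holds. We know of no
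corresponding result for a fixed dependent input process. Covers of trees are
poorly suited to this purpose. They must be accurate on all $2^T$ paths,
including paths that the process follows with exponentially small probability,
and we show that this can destroy the rate even for i.i.d.\ data.

In this paper, we introduce a \emph{path entropy} and use it to strengthen the
main theorem of \citet{KM2018} (Theorem~\ref{th:main}). The new bound needs no
further assumption on the process. Its complexity term depends on the realized
path and on the hypothesis, and the constant in its tail exponent is the
optimal $2$ instead of $1/2$. Our second main result is a converse
(Theorem~\ref{th:converse}). Suppose that each input is known before the
corresponding output is drawn, fix any law of the inputs, and let $\fD$ be the
largest expected uniform deviation over all output processes. For uniform
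weights and the standard losses, our complexity lies between $c\,\fD$ and
$C\,\fD(1+\log^+(1/\fD))$. This yields an analogue of the
Vapnik--Chervonenkis criterion for an arbitrary input process
(Corollary~\ref{cor:nsc}).

Our proofs borrow several ideas. Chaining with exponential weights is due to
\citet{CBL1999}, and its PAC-Bayesian form to \citet{AB2007}. Truncated squares
and chains with capped increments come from the theory of Bernoulli processes
\citep{BL2014,Talagrand2021}. We use the multiplicative update of
\citet{CMS2007}, a projection step in the spirit of \citet{CO2018}, and the
principle of \citet{RS2017} that pathwise regret inequalities give martingale
tail bounds. In the converse we turn an on-line learner into a cover, as
\citet{BPS2009} did for binary classes. We do so through a noisy channel, a
device that \citet{LZ2026} use for non-sequential Bernoulli processes.

Section~\ref{sec:prelim} fixes the setting and defines the path entropy. The
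upper bounds are proved in Section~\ref{sec:bounds} and the converse in
Section~\ref{sec:lower}. Section~\ref{sec:examples} separates the new bound
from the old one on two examples. Two lemmas are deferred to
Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Let $Z_t=(X_t,Y_t)$, $t\le T+1$, take values in a product
$\cZ=\cX\times\cY$ of standard Borel spaces and be adapted to a filtration
$(\cG_t)_{t\ge0}$. We write $\bZ_1^t=(Z_1,\dots,Z_t)$. The setting of
\citet{KM2018} is $\cG_t=\s(\bZ_1^t)$. Let $P_t$ be the conditional law of
$Z_t$ given $\cG_{t-1}$, and write $P_tf$ for $\int f\,dP_t$.

A hypothesis set $H$ and a loss $L$ with values in $[0,M]$ define the class
$\cF=\{(x,y)\mapsto L(h(x),y):h\in H\}$. All functions are measurable, and $H$
is countable so that suprema are measurable. For a non-zero weight vector
$\bq\in\mathbb R^T$, put
\begin{align*}
\Phi&=\sup_{f\in\cF}\Big(P_{T+1}f-\sum_{t=1}^Tq_tf(Z_t)\Big),&
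\disc(\bq)&=\sup_{f\in\cF}\Big(P_{T+1}f-\sum_{t=1}^Tq_tP_tf\Big),\\
\Psi&=\sup_{f\in\cF}\sum_{t=1}^Tq_t\big(P_tf-f(Z_t)\big).
\end{align*}
We call $\Psi$ the \emph{uniform deviation}. It satisfies
$\Phi-\disc(\bq)\le\Psi$. The letters $c$ and $C$ denote positive absolute
constants.

\subsection{Sequential Covering Numbers}
\label{sec:trees}

A tree $\bz$ assigns a label $z_t(\s)$, depending only on
$\s_1,\dots,\s_{t-1}$, to each $t\le T$ and each path $\s\in\{\pm1\}^T$. A set
$V$ of real-valued trees is an $\alpha$-cover of $\cF$ on $\bz$ if, for every
$f\in\cF$ and every $\s$, some $v\in V$ satisfies
$\|\bq\|_\infty\sum_t|v_t(\s)-f(z_t(\s))|\le\alpha$. The least size of such a
set is $\cN_1(\alpha,\cF,\bz)$.

The process generates two random trees $\bz,\bz'$. At each node, the labels
$z_t(\s)$ and $z'_t(\s)$ are drawn independently from the conditional law of
$Z_t$ given the history of that node. The history is then extended by
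$z_t(\s)$ if $\s_t=1$ and by $z'_t(\s)$ otherwise. Theorem~1 of \citet{KM2018}
states that, for $\e>2\alpha>0$,
\begin{equation}
\label{eq:km}
\P\big(\Phi-\disc(\bq)\ge\e\big)\le
\E[\cN_1(\alpha,\cF,\bz)]\,
\exp\Big(-\frac{(\e-2\alpha)^2}{2M^2\|\bq\|_2^2}\Big).
\end{equation}

\subsection{Path Entropy}

A \emph{prior} is a probability space $(\Theta,\mu)$ together with random
functions $v_t^\theta\colon\cZ\to\mathbb R$, $t\le T$, that are known at time
$t-1$. Formally, $v_t^\theta(z)$ is measurable for the product of $\cG_{t-1}$
with the $\s$-fields of $\Theta$ and $\cZ$. Let
\[
\phi(x)=\min\{x^2,1\},\qquad
\bar P_t=\tfrac12(P_t+\delta_{Z_t}),\qquad
\lambda_k=2^k\lambda\quad(\lambda>0,\ k\ge0).
\]
For a sequence $g=(g_1,\dots,g_T)$ of bounded functions on $\cZ$, the
\emph{path entropy} at resolution $s>0$ and the \emph{path complexity} are
\begin{align*}
\cE_\mu(s,g)&=-\log\int\exp\Big(-\sum_{t=1}^T
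\bar P_t\,\phi\big(s(g_t-v_t^\theta)\big)\Big)\,d\mu(\theta),\\
\Gamma_{\mu,\lambda}(g)&=\lambda\sum_{t=1}^T\bar P_tg_t^2
+\sum_{k\ge1}\frac{\cE_\mu(\lambda_k,g)}{\lambda_k}.
\end{align*}
We apply them to $\bq f=(q_1f,\dots,q_Tf)$. They involve only the observations
and the one-step conditional laws along the realized path. Note that
$0\le\cE_\mu\le T$.

We will use the Gibbs variational formula: for bounded $G$,
$\log\int e^G\,d\mu=\max_\rho\{\int G\,d\rho-\KL(\rho\|\mu)\}$, where $\rho$
ranges over probability measures. In particular,
\begin{equation}
\label{eq:gibbs}
\cE_\mu(s,g)=\min_\rho\Big\{\int\sum_{t=1}^T
\bar P_t\,\phi\big(s(g_t-v_t^\theta)\big)\,d\rho(\theta)+\KL(\rho\|\mu)\Big\}.
\end{equation}

\section{Generalization Bounds}
\label{sec:bounds}

Our first main result shows that, once the path complexity is subtracted, the
deviations of all hypotheses are dominated by a single martingale.

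\begin{theorem}
\label{th:main}
For any process, prior $\mu$ and $\lambda>0$, there is a centered random
variable $S$ with $\E[e^{\eta S}\mid\cG_0]\le e^{\eta^2M^2\|\bq\|_2^2/8}$ for
all real $\eta$, such that
\begin{equation}
\label{eq:pathwise}
\sum_{t=1}^Tq_t\big(P_tf-f(Z_t)\big)\le24\,\Gamma_{\mu,\lambda}(\bq f)+S
\qquad\text{for all }f\in\cF.
\end{equation}
In particular, for every $\e>0$,
\[
\P\Big(\Phi-\disc(\bq)\ge24\sup_{f\in\cF}\Gamma_{\mu,\lambda}(\bq f)+\e\Big)
\le\exp\Big(-\frac{2\e^2}{M^2\|\bq\|_2^2}\Big).
\]
\end{theorem}

\begin{proof}
Let $\clip_b$ be the projection onto $[-b,b]$. Given
$\theta_1,\theta_2,\ldots\in\Theta$, define functions on $\cZ$ recursively by
\[
c_{k,t}=\clip_{3/\lambda_k}\Big(v_t^{\theta_k}-\sum_{1\le i<k}c_{i,t}\Big),
\qquad k\ge1.
\]
Thus $c_{k,t}$ is known at time $t-1$ and depends only on
$\theta_1,\dots,\theta_k$. By Lemma~\ref{lm:chain}
(Appendix~\ref{sec:proofs}), for any $g$ we have, pointwise on $\cZ$,
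\begin{equation}
\label{eq:chain}
\sum_{k\ge1}\frac{\lambda_k}3c_{k,t}^2+2\Big|g_t-\sum_{k\ge1}c_{k,t}\Big|
\le22\Big(\lambda g_t^2+\sum_{k\ge1}
\frac{\phi(\lambda_k(g_t-v_t^{\theta_k}))}{\lambda_k}\Big).
\end{equation}

The first step is a deterministic inequality. Fix a sample point, and let
$\zeta_1,\dots,\zeta_T$ be any signed measures whose variation measures satisfy
$|\zeta_t|\le2\bar P_t$. Set $\eta_k=\lambda_k/12$, so that
$|\eta_k\zeta_tc_{k,t}|\le1/2$, and define
\[
\Pi_{k,t}=\prod_{r=1}^t(1+\eta_k\zeta_rc_{k,r}),\qquad
W_{k,t}=\int\Pi_{k,t}\,d\mu^{\otimes k}.
\]
We claim that every $g$ satisfies
\begin{equation}
\label{eq:core}
\sum_{t=1}^T\zeta_tg_t\le24\,\Gamma_{\mu,\lambda}(g)
+\sum_{k\ge1}\frac{\log W_{k,T}}{\eta_k}.
\end{equation}
The series converges because $|\log W_{k,T}|\le T\log2$. Let $\rho_k$ attain
the minimum in \eqref{eq:gibbs} for $s=\lambda_k$, and let $\E_\rho$ denote
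expectation over independent $\theta_k\sim\rho_k$. We have
$x\le\log(1+x)+x^2$ for $|x|\le1/2$, and
$(\zeta_tc_{k,t})^2\le4\bar P_tc_{k,t}^2$. Together with the variational
formula, these give
\begin{align*}
\E_\rho\sum_t\zeta_tc_{k,t}
&\le\frac{\E_\rho\log\Pi_{k,T}}{\eta_k}
+\frac{\lambda_k}3\E_\rho\sum_t\bar P_tc_{k,t}^2\\
&\le\frac{\log W_{k,T}}{\eta_k}+\frac{12}{\lambda_k}\sum_{i=1}^k\KL(\rho_i\|\mu)
+\frac{\lambda_k}3\E_\rho\sum_t\bar P_tc_{k,t}^2.
\end{align*}
Sum over $k$ and add the bound
$\zeta_t(g_t-\sum_kc_{k,t})\le2\bar P_t|g_t-\sum_kc_{k,t}|$. Since
$\sum_{k\ge i}12/\lambda_k=24/\lambda_i$, inequality \eqref{eq:chain} shows
that $\sum_t\zeta_tg_t-\sum_k\eta_k^{-1}\log W_{k,T}$ is at most
\[
22\lambda\sum_t\bar P_tg_t^2+\sum_{k\ge1}\frac1{\lambda_k}\Big(
22\,\E_\rho\sum_t\bar P_t\,\phi\big(\lambda_k(g_t-v_t^{\theta_k})\big)
+24\KL(\rho_k\|\mu)\Big).
\]
By the choice of $\rho_k$, this proves \eqref{eq:core}.

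The second step is to linearize the last term of \eqref{eq:core}. Let
\[
\hat c_{k,t}=\frac1{W_{k,t-1}}\int c_{k,t}\,\Pi_{k,t-1}\,d\mu^{\otimes k},
\qquad \hat g_t=\sum_{k\ge1}\hat c_{k,t}.
\]
Then $W_{k,t}/W_{k,t-1}=1+\eta_k\zeta_t\hat c_{k,t}$, and hence
$\log W_{k,T}\le\eta_k\sum_t\zeta_t\hat c_{k,t}$. Therefore
\begin{equation}
\label{eq:regret}
\sum_{t=1}^T\zeta_t(g_t-\hat g_t)\le24\,\Gamma_{\mu,\lambda}(g).
\end{equation}

The last step is the choice of $\zeta_t$. Let $[a_t,b_t]$ be the interval with
endpoints $0$ and $q_tM$. The function $\hat g_t$ involves only
$\zeta_1,\dots,\zeta_{t-1}$, so we may define recursively
\[
d\zeta_t=\I\{\hat g_t\le b_t\}\,dP_t-\I\{\hat g_t\ge a_t\}\,d\delta_{Z_t}.
\]
By induction, $\hat g_t$ is known at time $t-1$, and so is its pointwise
projection $\bar g_t$ onto $[a_t,b_t]$. Since $g_t=q_tf$ takes values in
$[a_t,b_t]$, we have pointwise
\[
g_t-\bar g_t\le\I\{\hat g_t\le b_t\}(g_t-\hat g_t),\qquad
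g_t-\bar g_t\ge\I\{\hat g_t\ge a_t\}(g_t-\hat g_t).
\]
It follows that $(P_t-\delta_{Z_t})(g_t-\bar g_t)\le\zeta_t(g_t-\hat g_t)$.
Thus \eqref{eq:regret} gives \eqref{eq:pathwise} with
$S=\sum_t(P_t\bar g_t-\bar g_t(Z_t))$. Given $\cG_{t-1}$, the $t$-th term of
$S$ is centered and lies in an interval of length $M|q_t|$. Hoeffding's lemma
gives the bound on $\E[e^{\eta S}\mid\cG_0]$, and Markov's inequality gives the
tail bound.
\end{proof}

The constant $2$ in the exponent cannot be increased, as is seen from a single
function and fair coin flips. Adding the discrepancy to \eqref{eq:pathwise}
gives the following learning guarantee.

\begin{corollary}
\label{cor:bound}
Fix $\mu$, $\lambda$ and $\delta\in(0,1)$. With probability at least
$1-\delta$, every $f\in\cF$ satisfies
\[
\E[f(Z_{T+1})\mid\cG_T]\le\sum_{t=1}^Tq_tf(Z_t)+\disc(\bq)
+24\,\Gamma_{\mu,\lambda}(\bq f)+M\|\bq\|_2\sqrt{\tfrac12\log\tfrac1\delta}.
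\]
\end{corollary}

To compare with earlier results, we bound the path complexity by a
single-scale covering term and by a majorizing measure integral.

\begin{lemma}
\label{lm:covers}
Fix $g$ and let
\[
\ell_1(r)=-\log\mu\Big\{\sum_t\bar P_t|g_t-v_t^\theta|\le r\Big\},\qquad
\ell_2(r)=-\log\mu\Big\{\sum_t\bar P_t(g_t-v_t^\theta)^2\le r^2\Big\}.
\]
For every $\alpha\ge0$,
\[
\sum_{k\ge1}\frac{\cE_\mu(\lambda_k,g)}{\lambda_k}\le\min\Big\{
3\alpha+\frac{\ell_1(\alpha)}\lambda,\ \
3\sqrt{2T}\,\alpha+8\int_\alpha^\infty\sqrt{\ell_2(r)}\,dr\Big\}.
\]
\end{lemma}

\begin{proof}
For $x\ne0$, let $y\in(1/2,1]$ be of the form $2^j\lambda|x|$ with
$j\in\mathbb Z$. Summing two geometric series gives
\begin{equation}
\label{eq:geom}
\sum_{k\ge1}\phi(\lambda_kx)/\lambda_k\le(2y+1/y)|x|\le3|x|.
\end{equation}
The first bound follows from \eqref{eq:gibbs} and \eqref{eq:geom}, with $\rho$
equal to $\mu$ conditioned on the set that defines $\ell_1(\alpha)$.

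For the second, let $r_k=\inf\{r>0:\ell_2(r)\le\lambda_k^2r^2\}$. Since
$\cE_\mu(s,g)\le\ell_2(r)+s^2r^2$ for all $r$,
\[
\cE_\mu(\lambda_k,g)\le\min\{T,2\lambda_k^2r_k^2\}
\le T\phi\big(\lambda_k\alpha\sqrt{2/T}\big)
+4\lambda_k^2\int_\alpha^\infty r\,\I\{r<r_k\}\,dr.
\]
If $r<r_k$ then $\lambda_kr<\sqrt{\ell_2(r)}$, so
$\sum_k\lambda_kr\,\I\{r<r_k\}\le2\sqrt{\ell_2(r)}$. Divide by $\lambda_k$, sum
over $k$ and use \eqref{eq:geom}.
\end{proof}

Theorem~\ref{th:main} holds for every filtration. Applying it to the
filtration that reveals the whole tree at time $0$ recovers \eqref{eq:km} up to
constants.

\begin{corollary}
\label{cor:km}
Let $\cG_t=\s(\bZ_1^t)$. For $\e>C\alpha>0$,
\[
\P\big(\Phi-\disc(\bq)\ge\e\big)\le\E[\cN_1(\alpha,\cF,\bz)]\,
\exp\Big(-\frac{(\e-C\alpha)^2}{CM^2\|\bq\|_2^2}\Big).
\]
\end{corollary}

\begin{proof}
Realize $\bZ_1^T$ as the history along a uniform path $\s$ that is independent
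of $(\bz,\bz')$, and let $Z'_t$ be the label not selected at time $t$. Given
$\bZ_1^T$, the variable $Z'_t$ has law $P_t$. Let $\cG'_t$ be generated by
$\bz,\bz',\s_1,\dots,\s_t$. The law of $Z_t$ given $\cG'_{t-1}$ is
$\frac12(\delta_{Z_t}+\delta_{Z'_t})$. Hence the uniform deviation $\Psi'$ for
this filtration satisfies $\Psi\le2\,\E[\Psi'\mid\bZ_1^T]$.

Choose smallest rational-valued $2\alpha$-covers on $\bz$ and $\bz'$, breaking
ties by a fixed enumeration so that the choice is measurable. Their sizes $N$
and $N'$ have the same law by symmetry, and $N\le\cN_1(\alpha,\cF,\bz)$. Let a
uniform $\theta\in[0,1]^2$ select independent uniform elements $u,u'$ of the
two covers. Define $v_t^\theta$ to be $q_tu_t(\s)$ at the point $z_t(\s)$ and
$q_tu'_t(\s)$ elsewhere. This is a prior for $(\cG'_t)$, and
$\ell_1(4\alpha)\le\log(NN')$ for every $g=\bq f$. By Theorem~\ref{th:main} and
Lemma~\ref{lm:covers},
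\[
\Psi'\le24\big(\lambda M^2\|\bq\|_2^2+12\alpha+\lambda^{-1}\log(NN')\big)+S.
\]
For $\eta>0$, take $\lambda=48\eta$. As $N$ and $N'$ are $\cG'_0$-measurable,
\[
\E e^{\eta\Psi/2}\le\E e^{\eta\Psi'}
\le\E\big[\sqrt{NN'}\big]\exp\big(288\eta\alpha+1153\eta^2M^2\|\bq\|_2^2\big).
\]
Use $\E\sqrt{NN'}\le\E N$ and Markov's inequality, and optimize over $\eta$.
\end{proof}

The same construction applies to measurably chosen majorizing measures on
$\bz$ and $\bz'$. With uniform weights, $M=1$, $\lambda=\sqrt T$ and the second
bound of Lemma~\ref{lm:covers}, it gives the uniform deviation bound of
\citet{BDR2021} up to constants.

We end the section with a variant that allows the weights to be chosen after
seeing the data.

\begin{theorem}
\label{th:weights}
Fix $\mu$, $\lambda$ and $\delta\in(0,1)$. With probability at least
$1-\delta$, all $f\in\cF$ and all $\bq\in\mathbb R^T$ satisfy
\[
\sum_{t=1}^Tq_t\big(P_tf-f(Z_t)\big)\le24\,\Gamma_{\mu,\lambda}(\bq f)
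+\frac{12}\lambda\log\frac1\delta.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:core} with $\zeta_t=P_t-\delta_{Z_t}$, which does not depend on
$\bq$. Each $\Pi_{k,t}$ is then a martingale in $t$, so
$W=\sum_{k\ge1}2^{-k}W_{k,T}$ has mean one. By concavity, the last term of
\eqref{eq:core} is at most $(12/\lambda)\log W$, and $\P(W>1/\delta)\le\delta$.
\end{proof}

This form also gives fast rates. For a fixed $\bq\ge0$, take
$\lambda=(36M\|\bq\|_\infty)^{-1}$. The first term of $24\,\Gamma_{\mu,\lambda}$
is then at most $\frac13\sum_tq_t(P_tf+f(Z_t))$, and rearranging gives
\[
P_{T+1}f\le2\sum_{t=1}^Tq_tf(Z_t)+\disc(\bq)
+CM\|\bq\|_\infty\Big(\sum_{k\ge1}2^{-k}\cE_\mu(\lambda_k,\bq f)
+\log\frac1\delta\Big).
\]

\section{Lower Bounds for Every Input Process}
\label{sec:lower}

To issue the forecast $h(X_t)$ at time $t-1$, one must know $X_t$ at that time.
We therefore call $\bZ$ a \emph{forecasting process} if each $X_t$ is
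$\cG_{t-1}$-measurable. This includes autoregressive models of bounded or
growing memory. The \emph{input law} $\nu$ is the law of $\bX=\bX_1^T$, and it
is arbitrary.

In this section, hypotheses take values in $[-1,1]$, the set $\cY$ contains
$\pm1$, and $L\colon[-1,1]\times\cY\to[0,M]$ is $1$-Lipschitz in its first
argument. We also assume that, for some $\kappa>0$,
\begin{equation}
\label{eq:loss}
\psi(u)=\tfrac12\big(L(u,-1)-L(u,1)\big)\ \text{ is odd and }\
|\psi(u)-\psi(u')|\ge\kappa|u-u'|.
\end{equation}
For $\cY\subseteq[-1,1]$, the absolute and hinge losses satisfy these
conditions with $\kappa=1$. The logistic loss, the zero-one loss $(1-uy)/2$ and
the squared loss $(u-y)^2/4$ satisfy them with $\kappa=1/2$.

An \emph{input prior} is a probability space $(\Theta,\mu)$ with jointly
measurable forecasts $w_t^\theta(\bx_1^t)\in[-1,1]$. For $\bx\in\cX^T$, let
\begin{align*}
\widehat\cE_\mu(s,h,\bx)&=-\log\int\exp\Big(-\sum_{t=1}^T
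\phi\big(sq_t(h(x_t)-w_t^\theta(\bx_1^t))\big)\Big)\,d\mu(\theta),\\
\widehat\Gamma_{\mu,\lambda}(\bx)&=\lambda M^2\|\bq\|_2^2
+\sup_{h\in H}\sum_{k\ge1}\frac{\widehat\cE_\mu(\lambda_k,h,\bx)}{\lambda_k}.
\end{align*}
For a forecasting process, $\bar P_t$ is almost surely carried by
$\{X_t\}\times\cY$. The prior
$v_t^\theta(x,y)=q_tL(w_t^\theta(\bX_1^t),y)$ therefore satisfies
$\Gamma_{\mu,\lambda}(\bq f)\le\widehat\Gamma_{\mu,\lambda}(\bX)$ for all $f$,
and Theorem~\ref{th:main} gives
\begin{equation}
\label{eq:observable}
\E\Psi\le24\,\E\widehat\Gamma_{\mu,\lambda}(\bX),\qquad
\P\big(\Psi\ge24\,\widehat\Gamma_{\mu,\lambda}(\bX)+\e\big)
\le\exp\Big(-\frac{2\e^2}{M^2\|\bq\|_2^2}\Big).
\end{equation}
Once the prior is chosen, this complexity term is a function of the observed
inputs. The covering number in \eqref{eq:km} requires the law of the process.

We compare \eqref{eq:observable} with the best possible guarantee. Define
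\begin{align*}
\fD(\nu)&=\sup\E\Psi,&
\beta(\nu,\e)&=\sup\P(\Psi>\e),\\
\fC(\nu)&=\inf_{\mu,\lambda}\E_\nu\widehat\Gamma_{\mu,\lambda}(\bX),&
\cH(\nu,s)&=\inf_\mu\E_\nu\sup_{h\in H}\widehat\cE_\mu(s,h,\bX),
\end{align*}
where the suprema in the first line run over all forecasting processes with
input law $\nu$. Such a process is \emph{fair} if each $Y_t$ is uniform on
$\{\pm1\}$ given $\cG_{t-1}$. A fair output may still be correlated with later
inputs. Finally, let
\[
A=M\sqrt T\|\bq\|_2,\qquad
\omega(r)=4r\big(1+\log_2^+(A/r)\big),\qquad\omega(0)=0.
\]
For uniform weights $A=M$, so $\omega$ does not depend on $T$.

\begin{theorem}
\label{th:converse}
For every $H$, $\bq$ and $\nu$, the following hold.
\begin{enumerate}
\item[(i)] $\cH(\nu,s)\le2s\,\fD(\nu)/\kappa$ for all $s>0$.
\item[(ii)] $\fD(\nu)/24\le\fC(\nu)\le\omega\big(\fD(\nu)/\kappa\big)$.
\item[(iii)] For every $\e>0$, there are $\mu$ and $\lambda$ with
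$\nu\big(\widehat\Gamma_{\mu,\lambda}>2\omega(\e/\kappa)\big)
\le\|\bq\|_1\,\beta(\nu,\e)/\e$.
\end{enumerate}
All three remain true if $\fD$ and $\beta$ are defined with fair processes
only.
\end{theorem}

Part (ii) compares expectations and part (iii) compares tails. For the
absolute, hinge and zero-one losses, $L(u,1)+L(u,-1)$ is constant, so a fair
process has $\Phi-\disc(\bq)=\Psi$. For these losses, the theorem thus applies
to the very quantity bounded in \eqref{eq:km}.

\begin{proof}
The lower bound in (ii) is \eqref{eq:observable}. For the rest, note that
$\psi$ is a homeomorphism from $[-1,1]$ onto an interval $[-B,B]$ with $B\le1$.
A \emph{strategy} is a sequence of measurable maps
$\hat y_t(\bx_1^t,\s_1^{t-1})\in[-B,B]$. Let
\[
R(\bx,\s)=\sup_{h\in H}\sum_{t=1}^Tq_t\s_t\psi(h(x_t)),\qquad
\Reg(\bx)=\max_{\s\in\{\pm1\}^T}\Big(R(\bx,\s)-\sum_{t=1}^Tq_t\s_t\hat y_t\Big).
\]
For a fair process, $P_tf-f(Z_t)=Y_t\psi(h(X_t))$. Hence
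$\Psi=R(\bX,(Y_1,\dots,Y_T))$ and $|\Psi|\le\|\bq\|_1$. By
Lemma~\ref{lm:minimax} (Appendix~\ref{sec:proofs}), for every real $\e$ some
strategy satisfies
\begin{equation}
\label{eq:dual}
\E_\nu\big(\Reg(\bX)-\e\big)_+\le\sup_{\text{fair}}\E(\Psi-\e)_+ .
\end{equation}

We now turn a strategy into an input prior. Let $\mu$ be uniform on
$\Theta=\{\pm1\}^T$, and let
$w_t^\s(\bx_1^t)=\psi^{-1}(\hat y_t(\bx_1^t,\s_1^{t-1}))$. We claim that
\begin{equation}
\label{eq:sudakov}
\widehat\cE_\mu(s,h,\bx)\le\frac{2s}\kappa\Reg(\bx)
\qquad\text{for all }s,h,\bx.
\end{equation}
Fix $s,h,\bx$, and put
\[
e_t=\frac{sq_t}\kappa\big(\psi(h(x_t))-\hat y_t\big),\qquad b_t=\clip_1(e_t).
\]
These are functions of $\s_1^{t-1}$, and $\phi(e_t)=b_t^2\le b_te_t$. Let
$\rho$ be the law on $\Theta$ under which $\s_t$ has conditional mean $b_t$
given $\s_1^{t-1}$. Then
\[
\E_\rho\sum_tb_t^2\le\E_\rho\sum_tb_te_t=\E_\rho\sum_t\s_te_t
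\le\frac s\kappa\Reg(\bx).
\]
A sign with mean $b$ has relative entropy at most $b^2$ with respect to a
uniform sign. The chain rule thus gives
$\KL(\rho\|\mu)\le\E_\rho\sum_tb_t^2$. By \eqref{eq:loss}, we also have
$\phi(sq_t(h(x_t)-w_t^\s))\le\phi(e_t)=b_t^2$. The variational formula now
gives \eqref{eq:sudakov}.

Taking $\e=-\|\bq\|_1$ in \eqref{eq:dual} gives a strategy with
$\E_\nu\Reg\le\sup_{\text{fair}}\E\Psi$, and (i) follows from
\eqref{eq:sudakov}.

Next, for $r>0$ let $\lambda=r/(M^2\|\bq\|_2^2)$ and
$K=\lceil2\log_2^+(A/r)\rceil$. Use \eqref{eq:sudakov} for $k\le K$ and
$\widehat\cE_\mu\le T$ for $k>K$. Since
$\sum_{k>K}T/\lambda_k=2^{-K}A^2/r\le r$, we obtain
\begin{equation}
\label{eq:sumscales}
\widehat\Gamma_{\mu,\lambda}(\bx)\le2r+\frac{2K}\kappa\Reg(\bx).
\end{equation}
If $r>\fD(\nu)/\kappa$, the strategy above gives
$\fC(\nu)\le2r(1+K)\le\omega(r)$. Letting $r$ decrease to $\fD(\nu)/\kappa$
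proves (ii).

For (iii), use the strategy of \eqref{eq:dual} at level $\e$. Markov's
inequality gives $\nu(\Reg>2\e)\le\|\bq\|_1\beta(\nu,\e)/\e$. Outside this
event, \eqref{eq:sumscales} with $r=\e/\kappa$ is at most
$2r(1+2K)\le2\omega(r)$.
\end{proof}

For qualitative purposes, a single resolution suffices.

\begin{corollary}
\label{cor:nsc}
Let $(X_t)_{t\ge1}$ be any process, let $\nu_T$ be the law of $\bX_1^T$, and
let $q_t=1/T$. Then $\fD(\nu_T)\to0$ if and only if
\[
\frac1T\inf_\mu\E\sup_{h\in H}\Big[-\log\int\exp\Big(-\sum_{t=1}^T
\phi\big(h(X_t)-w_t^\theta(\bX_1^t)\big)\Big)\,d\mu(\theta)\Big]\to0.
\]
\end{corollary}

\begin{proof}
The displayed quantity is $\cH(\nu_T,T)/T$, so necessity is
Theorem~\ref{th:converse}(i). For sufficiency, note that $\widehat\cE_\mu$ is
non-decreasing in $s$. Doubling $s$ multiplies it by at most $4$, by
$\phi(2x)\le4\phi(x)$ and Jensen's inequality. Take $\lambda=2^{-j}T$. Bound
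the entropies with $k\le2j$ by $4^j\widehat\cE_\mu(T,h,\bx)$ and the others by
$T$. This gives
\[
\fD(\nu_T)/24\le\fC(\nu_T)\le(M^2+1)2^{-j}+8^j\,\cH(\nu_T,T)/T.
\]
Let $T\to\infty$ and then $j\to\infty$.
\end{proof}

Theorem~\ref{th:converse} leaves a logarithmic gap. The gap disappears if we
accept a complexity term that is not given by an entropy. The proof uses the
conditioning argument of \citet{Marton1986}, and it needs only $0\le L\le M$.

\begin{theorem}
\label{th:exact}
For every $\nu$ there is a function $\gamma\colon\cX^T\to[0,\infty)$ with
$\E_\nu\gamma=\fD(\nu)$ such that every forecasting process with input law
$\nu$ satisfies
\[
\P\big(\Psi\ge\gamma(\bX)+\e\big)\le\exp\Big(-\frac{2\e^2}{M^2\|\bq\|_2^2}\Big)
\qquad\text{for all }\e>0.
\]
Any function with this tail property has mean at least
$\fD(\nu)-\sqrt{\pi/8}\,M\|\bq\|_2$.
\end{theorem}

\begin{proof}
Consider a forecasting process and an event $E$ of positive probability. Under
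$\mathbb Q=\P(\cdot\mid E)$ it is again a forecasting process. Denote its
conditional laws by $Q_t$ and its uniform deviation by $\Psi^{\mathbb Q}$. The
chain rule and data processing give
$\sum_t\E_{\mathbb Q}\KL(Q_t\|P_t)\le\log(1/\P(E))$. Also,
$\Psi\le\Psi^{\mathbb Q}+M\sum_t|q_t|\,\|P_t-Q_t\|_{\mathrm{TV}}$. By the
Pinsker and Cauchy--Schwarz inequalities,
\begin{equation}
\label{eq:marton}
\E_{\mathbb Q}\Psi\le\E_{\mathbb Q}\Psi^{\mathbb Q}
+M\|\bq\|_2\sqrt{\tfrac12\log(1/\P(E))}.
\end{equation}

For non-negative $w\in L^\infty(\nu)$, let
$F(w)=\E_\nu[w]\,\fD(w\nu/\E_\nu[w])$, with $F(0)=0$. Then $F$ is positively
homogeneous and $0\le F(w)\le M\|\bq\|_1\E_\nu[w]$. It is superadditive,
because two processes can be mixed with the choice between them revealed at
time $0$. So $F$ is concave and bounded near the interior point $1$ of the
positive cone. It therefore has a supergradient $\Lambda\in L^\infty(\nu)^*$
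there, meaning that $F(w)\le F(1)+\Lambda(w-1)$ for all $w\ge0$. Taking $w=0$
and $w=2$ shows that $\Lambda(1)=F(1)$. Thus $\Lambda(w)\ge F(w)\ge0$ for
$w\ge0$.

For $U\subseteq\cX^T$ with $\nu(U)<1$, apply \eqref{eq:marton} to
$E=\{\bX\notin U\}$ and take the supremum over processes. This gives
\[
\Lambda(\I_U)\le F(1)-F(\I_{U^c})\le M\|\bq\|_1\nu(U)
+M\|\bq\|_2\sqrt{\tfrac12\log\tfrac1{1-\nu(U)}}.
\]
The right-hand side vanishes as $\nu(U)\to0$. Hence $\Lambda$ is countably
additive, and $\Lambda(w)=\E_\nu[w\gamma]$ for some $\gamma\ge0$ with mean
$\fD(\nu)$.

Now let $E=\{\Psi\ge\gamma(\bX)+\e\}$ and suppose $\P(E)>0$. The input law
under $\mathbb Q$ has a bounded density $w$ with respect to $\nu$, so
$\E_{\mathbb Q}\Psi^{\mathbb Q}\le F(w)\le\E_{\mathbb Q}\gamma(\bX)$. Then
\eqref{eq:marton} gives $\e\le M\|\bq\|_2\sqrt{\frac12\log(1/\P(E))}$, which is
the tail bound. The last assertion follows by integrating the tail bound over
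$\e$.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section, we show that Theorem~\ref{th:main} improves the rates given by
\eqref{eq:km}. Let $M=1$ and $q_t=1/T$, and define
\[
\Delta^{\rm tree}_T=\inf_{\alpha>0}\Big\{2\alpha+
\sqrt{\tfrac2T\log\big(2\,\E[\cN_1(\alpha,\cF,\bz)]\big)}\Big\},\qquad
\Delta^{\rm path}_T=\inf_{\mu,\lambda}\E\sup_{f\in\cF}\Gamma_{\mu,\lambda}(\bq f).
\]
The first is the best bound that \eqref{eq:km} provides at confidence $1/2$. At
the same confidence, Theorem~\ref{th:main} and Markov's inequality provide
$C(\Delta^{\rm path}_T+T^{-1/2})$. In both examples we take $\lambda=\sqrt T$,
so that
\begin{equation}
\label{eq:examples}
\Delta^{\rm path}_T\le\frac1{\sqrt T}\Big(1+\sum_{k\ge1}2^{-k}\,
\E\sup_{f\in\cF}\cE_\mu(\lambda_k,\bq f)\Big).
\end{equation}

\begin{proposition}
\label{prop:sets}
Let $\cF$ consist of the indicators of finite subsets of $\{1,2,\dots\}$, and
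suppose that $\P(Z_t>m)=(m+1)^{-2}$ for all $t$ and all integers $m\ge0$. Then
$\Delta^{\rm path}_T\le C/\sqrt T$, whatever the dependence among the $Z_t$. If
the $Z_t$ are independent, then $\Delta^{\rm tree}_T\ge c/\log T$ for large
$T$.
\end{proposition}

\begin{proof}
Let $\mu$ draw $m\ge1$ with probability $2^{-m}$, then a uniform subset $U$ of
$\{1,\dots,m\}$, and set $v_t=\I_U/T$. For all $f$ and $m$,
\[
\cE_\mu(\lambda_k,\bq f)\le2m+\frac{4^k}T\sum_t\bar P_t\{z>m\}.
\]
The right-hand side has mean at most $2m+4^k/m^2$, which is at most
$5\cdot2^{2k/3}$ for $m=\lceil2^{2k/3}\rceil$. Now apply \eqref{eq:examples}.

For independent data, the labels of $\bz$ are i.i.d., and each value $i\le T$
has probability at least $1/(2T^3)$. Let $b=\lceil\log_2(2T^4)\rceil$ and
$n=\lfloor(T-1)/b\rfloor$. Start at the root. For $i=1,\dots,n$, move to a node
labeled $i$ among the $2^b$ descendants $b$ levels below. Each move is
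impossible with probability at most $e^{-T}$. So, with probability at least
$1/2$, some path contains all of $1,\dots,n$.

On these $n$ nodes, $\cF$ realizes all binary vectors. By Hoeffding's
inequality, a real vector is within $\ell_1$-distance $n/4$ of at most a
fraction $e^{-n/8}$ of them. Hence $2\,\E[\cN_1(\alpha,\cF,\bz)]\ge e^{n/8}$ for
$\alpha\le n/(4T)$, and
$\Delta^{\rm tree}_T\ge\min\{n/(2T),\sqrt{n/(4T)}\}\ge c/\log T$.
\end{proof}

Chaining over the tree does not repair this. On the event found in the proof,
the truncated entropy integral
$\inf_\alpha\{\alpha+T^{-1/2}\int_\alpha^1\sqrt{\log\cN_1(r,\cF,\bz)}\,dr\}$ is
at least $c(\log T)^{-3/2}$.

Our second example is the non-mixing autoregression of \citet{Andrews1984}. Let
$X_1$ be uniform on $[0,1)$ and $X_{t+1}=(X_t+B_t)/2$, with independent fair
bits $B_t$. The task is to predict the direction $Y_t=2B_t-1$ of the next move
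under the zero-one loss. The hypotheses are the thresholds
$h_a(x)=2\,\I\{x\ge a\}-1$ with rational $a\in[0,1)$. They have infinite
Littlestone dimension, so bounds that are uniform over all processes do not
tend to zero. We put $X_1$ in $\cG_0$, which changes neither $\Phi$ nor
$\disc(\bq)=0$.

\begin{proposition}
\label{prop:andrews}
For this problem, $\Delta^{\rm path}_T\le CT^{-1/2}$, while
$\Delta^{\rm tree}_T\ge cT^{-1/3}$ for large $T$.
\end{proposition}

\begin{proof}
Let $\mu$ draw $j\ge1$ with probability $2^{-j}$, then a uniform multiple
$a\in[0,1)$ of $2^{-j}$, and let $v_t$ be the loss of $h_a$ divided by $T$. Let
$n_j$ be the largest number of inputs in a dyadic interval of length $2^{-j}$.
Rounding a threshold down gives
$\cE_\mu(\lambda_k,\bq f)\le2j+\phi(2^k/\sqrt T)\,n_j$.

Within a residue class of times modulo $j$, the first $j$ binary digits of the
inputs are independent and uniform. A binomial variable with mean $x$ has third
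moment at most $\frac52(x+x^3)$. So, in a class of size $N$, the largest count
has mean at most $(\frac52(N+N^34^{-j}))^{1/3}$. Summing over classes gives
$\E n_j\le2jT^{1/3}+2T4^{-j/3}$. Take $j=3k$ and use
$\phi(x)\le\min\{x^2,|x|^{2/3}\}$ to get
\[
\E\sup_f\cE_\mu(\lambda_k,\bq f)\le6k+6k\,2^{2k/3}+2.
\]
The first claim follows from \eqref{eq:examples}.

For the second, let $m=\lceil T^{1/3}\rceil$ and
$n=\lfloor(T-1)/(6m^2)\rfloor$, so that $n\ge T/(12m^2)$ for large $T$. Draw
fair bits $\xi_1,\dots,\xi_m$ independently of the trees. Let $I_1=[0,1)$, and
let $I_{j+1}$ be the first or last quarter of $I_j$ according to $\xi_j$. Let
$J_j$ be the second quarter of $I_j$, and let $f_\xi$ be the loss of the
threshold at the left endpoint of $I_{m+1}$. At a point with input in $J_j$,
the value of $f_\xi$ does not depend on $\xi_{j+1},\dots,\xi_m$, and it flips
with $\xi_j$.

We build a path from the root in $m$ phases of $n$ moves each, and then extend
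it by signs $+1$. A move in phase $j$ descends $6m$ levels to the leftmost node
whose input lies in $J_j$. If there is none, the move \emph{fails} and goes to
the leftmost node. To bound the probability of failure, descend $4m$ levels in
all $16^m$ ways and then follow $2m$ signs $+1$. The inputs so reached have
independent uniform first $2m$ digits, and $J_j$ is a dyadic interval of length
at least $4^{-m}$. So a move fails with probability at most
$(1-4^{-m})^{16^m}\le e^{-4}$. If $F_j$ counts the failures in phase $j$, then
Markov's inequality gives $\P(\sum_jF_j\le nm/8)\ge1/2$.

Fix $\bz$ and a real-valued tree $v$. Let $D_j$ be the sum of $|v-f_\xi|$ over
the nodes reached by the successful moves of phase $j$. These nodes are
determined by $\xi_1,\dots,\xi_{j-1}$, and the two values of $D_j$ obtained by
varying $\xi_j$ add up to at least $n-F_j$. Thus $D_j+F_j/2\ge n/2$ with
conditional probability at least $1/2$. If $\sum_jD_j\le nm/16$ and
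$\sum_jF_j\le nm/8$, then this inequality holds in at most $m/4$ phases. By
Azuma's inequality, that has probability at most $e^{-m/8}$ over $\xi$.

Let $\alpha\le1/(192m)$, so that $\alpha T\le nm/16$. A union bound over a
smallest $\alpha$-cover gives
\[
\P_\xi\Big(\sum_jF_j\le nm/8\Big)\le e^{-m/8}\,\cN_1(\alpha,\cF,\bz).
\]
Averaging over $\bz$ yields $2\,\E[\cN_1(\alpha,\cF,\bz)]\ge e^{m/8}$.
Therefore $\Delta^{\rm tree}_T\ge\min\{1/(96m),\sqrt{m/(4T)}\}\ge cT^{-1/3}$.
\end{proof}

\section{Conclusion}

The complexity term in discrepancy-based bounds for time series can be measured
along the realized path. The resulting guarantee holds for every process and
has the optimal tail exponent. For forecasting with the standard losses, it is
optimal for every input law up to one logarithmic factor, and it determines
exactly when uniform convergence holds under that law.

The converse has two limitations. It requires inputs that are known one step
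ahead. It also concerns the least favorable outputs compatible with the input
law, so a particular output process may have a smaller deviation. The priors
that attain it come from a minimax argument, and we leave their efficient
construction open.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{lemma}
\label{lm:chain}
Let $a,w_1,w_2,\dots$ be real numbers, and let
$c_k=\clip_{3/\lambda_k}(w_k-\sum_{1\le i<k}c_i)$ for $k\ge1$. Then
\[
\sum_{k\ge1}\frac{\lambda_k}3c_k^2+2\Big|a-\sum_{k\ge1}c_k\Big|
\le22\Big(\lambda a^2+\sum_{k\ge1}\frac{\phi(\lambda_k(a-w_k))}{\lambda_k}\Big).
\]
\end{lemma}

\begin{proof}
Put $w_0=0$, $e_0=\lambda a^2$ and $e_k=\phi(\lambda_k(a-w_k))/\lambda_k$ for
$k\ge1$. Let $j$ be the first $k\ge0$ with $\lambda_k|a-w_k|>1$, and let
$j=\infty$ if there is none.

For $1\le k<j$ we have $|w_k-w_{k-1}|\le3/\lambda_k$. By induction,
$c_k=w_k-w_{k-1}$ for these $k$. The inequality $(x+y)^2\le3x^2+\frac32y^2$
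then gives $\lambda_kc_k^2/3\le e_k+e_{k-1}$. These indices contribute at most
$2\sum_{k<j}e_k$. If $j=\infty$, then $\sum_kc_k=\lim_kw_k=a$ and we are done.

If $j<\infty$, then $e_j\ge1/\lambda_j$. The indices $k\ge\max\{j,1\}$
contribute at most $\sum_{k\ge j}3/\lambda_k\le6e_j$. When $j\ge1$,
\[
\Big|a-\sum_kc_k\Big|\le|a-w_{j-1}|+\frac6{\lambda_j}\le\frac8{\lambda_j}\le8e_j.
\]
When $j=0$, the same quantity is at most $|a|+3/\lambda\le4e_0$. The left-hand
side of the lemma is therefore at most $2\sum_{k<j}e_k+22e_j$.
\end{proof}

The next lemma uses the notation of the proof of Theorem~\ref{th:converse}.

\begin{lemma}
\label{lm:minimax}
For every input law $\nu$ and every real $\e$, some strategy satisfies
$\E_\nu(\Reg(\bX)-\e)_+\le\sup\E(\Psi-\e)_+$, where the supremum is over fair
forecasting processes with input law $\nu$.
\end{lemma}

\begin{proof}
Call a finite measure on $\cX^T\times\{\pm1\}^T$ \emph{balanced} if
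$\s_tG(\bx_1^t,\s_1^{t-1})$ has integral zero for all $t$ and all bounded $G$.
Sums of balanced measures are balanced. A balanced probability measure with
first marginal $\nu$ defines a fair process: take $Y_t=\s_t$, a constant
$X_{T+1}$ and an independent uniform sign $Y_{T+1}$, and let $\cG_t$ be
generated by $\bX_1^{t+1}$ and $Y_1,\dots,Y_t$ for $t\le T$. It thus suffices
to prove the bound with right-hand side $\beta^*=\sup\E(R-\e)_+$, the supremum
being over these measures.

Let $\pi=(\pi_\s)_{\s\in\{\pm1\}^T}$ range over the families of non-negative
measurable functions on $\cX^T$ with $\sum_\s\pi_\s\le1$, and set
\[
J(\hat y,\pi)=\E_\nu\sum_\s\pi_\s(\bX)\Big(R(\bX,\s)-\e
-\sum_tq_t\s_t\hat y_t(\bX_1^t,\s_1^{t-1})\Big).
\]
Then $\max_\pi J(\hat y,\pi)=\E_\nu(\Reg-\e)_+$. Both $\hat y$ and $\pi$ range
over bounded, closed, convex subsets of finite products of copies of
$L^2(\nu)$. These sets are weakly compact, and $J$ is affine and weakly
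continuous in each argument. By the theorem of \citet{Sion1958}, a function
that is affine and continuous in each argument on a product of compact convex
sets satisfies $\min\max=\max\min$. It remains to show that, for each $\pi$,
some strategy has $J(\hat y,\pi)\le\beta^*$.

Let $m=\E_\nu\sum_\s\pi_\s$. If $m=0$ then $J=0$, so assume $m>0$. Let
$(\bX,\s)$ have the law $\pi_\s(\bx)\,\nu(d\bx)/m$, and let
$b_t=\E[\s_t\mid\bX_1^t,\s_1^{t-1}]$. The strategy $\hat y_t=B\sgn(q_tb_t)$
gives
\[
J(\hat y,\pi)=m\,\E\Big[R(\bX,\s)-\e-B\sum_t|q_t||b_t|\Big].
\]
Let $U_1,\dots,U_T$ be independent uniform variables on $[0,1]$, independent of
$(\bX,\s)$. Put $\s'_t=-\s_t$ if $\s_t=\sgn(b_t)$ and
$U_t\le|b_t|/(1+|b_t|)$, and $\s'_t=\s_t$ otherwise. Given $\bX_1^t$,
$\s_1^{t-1}$ and $U_1,\dots,U_{t-1}$, the sign is changed with probability
$|b_t|/2$, and $\s'_t$ has mean zero. So the law $Q$ of $(\bX,\s')$ is
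balanced. Changing the $t$-th sign changes $R$ by at most $2B|q_t|$, and hence
\[
J(\hat y,\pi)\le m\,\E[R(\bX,\s')-\e]\le m\int(R-\e)_+\,dQ.
\]
The first marginal $Q_X$ of $Q$ satisfies $mQ_X\le\nu$. Add to $mQ$ the product
of $\nu-mQ_X$ with the uniform law on $\{\pm1\}^T$. The result is a balanced
probability measure with first marginal $\nu$, and it dominates $mQ$. Therefore
$J(\hat y,\pi)\le\beta^*$.
\end{proof}

\end{document}
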